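# When Can One Design Serve Every M-Estimate? Minimax Designs for Model Errors of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Designs that are minimax for Least Squares remain so for M-estimation when the error in the fitted model shrinks at the rate $n^{-1/2}$. We develop the theory for model errors that do not shrink, and find that the design then depends on the estimate. For one-parameter models we obtain the minimax design exactly. For $p$ parameters we give an explicit design whose maximum loss is at most $p+1$ times the unavoidable loss, and this factor is sharp. In some two-parameter models every design is arbitrarily inefficient, either for Least Squares or for the M-estimate. In polynomial regression, however, one design does serve. Under the density proportional to $(1-x^2)^{-1/4}$, all Huber-type estimates are minimax to within one constant, whatever the degree and the size of the model error. The Least Squares minimax design lacks this property. A finite-sample version allows outliers and arbitrarily dependent errors.

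*Keywords:* maximum bias; M-estimation; misspecified model; polynomial regression; regression design; robustness against dependence.

## 1. Introduction and summary

Huber posed two minimax problems: to choose an estimate that resists outliers (Huber 1964), and, following Box and Draper (1959), to choose a design that resists errors in the response function (Huber 1975). An experimenter needs both kinds of protection, and would like to fix the design before choosing the estimate. Hu and Wiens (2026) show that the minimax designs for Least Squares (LS) are, up to a tuning constant, asymptotically minimax for M-estimates. They therefore recommend one design for all such estimates. See also Wiens (1994) and Kong and Wiens (2015).

In that work the model error is of order $n^{-1/2}$. The score function is then effectively linear over the range of the model error, and every M-estimate has the bias of LS. But the discrepancy between a fitted model and the true response does not decrease as data are collected. In this article we hold it fixed, and ask when one design can still serve every M-estimate.

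In §2.2 we bound the loss of every design from below, and find the design attaining the bound in one-parameter models (Theorem 1). We then determine the worst-case price of outlier resistance with $p$ parameters, which is a factor $p+1$ (Theorem 2). In §2.3 we show that in general no design is even approximately minimax for both LS and a given robust estimate (Theorem 3).

Our main positive results concern polynomial regression. In §3 we show that the designs with densities proportional to $(1-x^2)^{-\alpha}$, $0<\alpha<1/2$, serve all Huber-type estimates in all degrees, and that both endpoints of this range fail (Theorem 4). In §4 we give a finite-sample bound whose order no design or estimate can improve (Theorem 5). It restricts the random errors only through their empirical distribution function. Examples are in §5.

The closest earlier results are these. In work on strategyproof regression, Huang et al. (2026) prove that an $L_1$ fit, weighted by square roots of leverages, has at most $p+1$ times the least sum of squares. They also show that no strategyproof rule has a better guarantee. Theorem 2 extends their upper bound to all Huber-type scores, with random errors present. For LS, Theorem 4(i) follows from Muckenhoupt's (1969) theorem on Jacobi series, which concerns a linear operator. Robust polynomial fits are studied by Kane et al. (2017), Nakatsukasa and Townsend (2021) and Meyer et al. (2023). Their guarantees either use the norm being minimized, or require a uniform bound on the model error apart from outliers. Here the fit is an ordinary M-estimate, while the model error and the loss are both measured in $L_2$. Random designs under fixed model errors are treated, for ordinary and weighted LS, by Waite and Woods (2022) and Azriel (2023).

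All proofs are collected in the Appendix.

## 2. Minimax robustness of design under fixed model error

### 2.1. Asymptotic theory

The design space $\chi$ carries a probability measure $\mu$, either uniform on a finite set or non-atomic. We write $\|\cdot\|$ for the norm of $L_2(\mu)$. The regressors are bounded and span a $p$-dimensional proper subspace $\mathcal V$, with orthonormal basis $\boldsymbol q(x)$. The true response is
$$m=m_0+\tau,\qquad m_0\in\mathcal V,\quad \tau\perp\mathcal V,\quad \|\tau\|\le\kappa ,$$
where $\kappa>0$ does not depend on $n$.

A *design* is a probability density $\xi$ with respect to $\mu$. Points $x_1,\dots,x_n$ are drawn independently from it, and we observe $Y_i=m(x_i)+\varepsilon_i$. Until §4 the errors are i.i.d. with distribution $F$. An M-estimate is any $\hat m\in\mathcal V$ minimizing
$$\sum_i\int_0^{\hat m(x_i)-Y_i}\psi(u)\,du .$$
The scale is absorbed into $\psi$. We assume the following.

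**C1)** The score $\psi$ is odd, non-decreasing and not identically zero. The distribution $F$ has a symmetric, positive density, and $\lambda(y)=E\psi(y-\varepsilon)$ is finite. Thus $\lambda$ is odd, continuous and strictly increasing.

**C2)** For some $K\ge1$, $\lambda(y)/y\le K\lambda(z)/z$ whenever $0<z<y$.

A bounded score is normalized by $\sup\psi=1$, and we then define its effective scale $s$ by $\lambda(s)=1/2$.

**Remark 1.** If $\psi$ is concave on $(0,\infty)$ and $F$ is unimodal then $K=1$, because a convolution of symmetric unimodal measures is unimodal. This covers LS and the Huber, logistic and $L_1$ estimates, at every scale; we call such estimates *Huber-type*. For Huber's score with corner $c\ge0$ we have $\lambda(y)\ge P(|\varepsilon|\le y-c)$, so that $s\le c+\operatorname{median}|\varepsilon|$.

For a non-singular design under which $\lambda(\tau)$ is integrable, convexity gives $\hat m\to m_0+v$ almost surely (Niemiro 1992). The limiting error $r=v-\tau$ is determined by
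$$\int\lambda(r)\,g\,\xi\,d\mu=0\quad\text{for all }g\in\mathcal V. \tag{1}$$
The limiting integrated squared error is $\|r\|^2=\|v\|^2+\|\tau\|^2$, and its maximum is
$$\mathcal L_\psi(\xi,\kappa)=\sup\big\{\|r\|^2:\ r\text{ satisfies (1)},\ \operatorname{dist}(r,\mathcal V)\le\kappa\big\}.$$
No fit from $\mathcal V$ can have maximum loss below $\kappa^2$.

For LS put $\boldsymbol R=\int\boldsymbol q\boldsymbol q^{T}\xi\,d\mu$ and $\boldsymbol S=\int\boldsymbol q\boldsymbol q^{T}\xi^2d\mu$. With $ch_{\max}$ denoting the largest eigenvalue,
$$\mathcal L_{\rm LS}(\xi,\kappa)=\kappa^2\,ch_{\max}\boldsymbol R^{-1}\boldsymbol S\boldsymbol R^{-1}, \tag{2}$$
and the loss is infinite if $\boldsymbol R$ is singular or $\boldsymbol S$ is not finite (Wiens 1992; Hu and Wiens 2026, Theorem 2). The minimax LS design is therefore uniform, with loss $\kappa^2$.

### 2.2. Minimax design theory

For a bounded score and $z\ge0$ define
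$$\gamma(z)=\max_{a\ge0}\ \min_{r\in\mathbb R}\big\{(r-z)^2+2a\lambda(r)\big\}, \tag{3}$$
and let $a(z)$ be the least maximizer. For $e\in\mathcal V$ with $\|e\|=1$, put $\Gamma(t)=\int\gamma(t|e|)\,d\mu$ and
$$B_e=\min\Big\{t-\sqrt{\Gamma(t)-\kappa^2}:\ t>0,\ \Gamma(t)\ge\kappa^2\Big\}. \tag{4}$$

**Theorem 1.** *Let $\psi$ be bounded and $\mu$ non-atomic. The minimum in (4) is attained at some $t_*$. It is positive, and $B_e/\kappa\to1$ as $\kappa\to\infty$. Every design satisfies*
$$\mathcal L_\psi(\xi,\kappa)\ge\kappa^2+B_e^2 .$$
*If $p=1$, equality holds for the design*
$$\xi_*(x)\propto \frac{a(t_*|e(x)|)}{|e(x)|}\qquad(e(x)\ne0),$$
*which is therefore minimax.*

Thus on a continuous design space no design makes a bounded-score estimate unbiased. For large model errors, resistance to outliers asymptotically at least doubles the loss. The next theorem gives the largest factor that it can cost.

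**Theorem 2.** *(i) If $K=1$ then, in every model, the design*
$$\xi_\psi(x)\propto\frac{|\boldsymbol q(x)|}{\lambda\big(\kappa\sqrt p\,|\boldsymbol q(x)|\big)}\qquad(\boldsymbol q(x)\ne\boldsymbol 0) \tag{5}$$
*satisfies $\mathcal L_\psi(\xi_\psi,\kappa)\le(p+1)\kappa^2$.*

*(ii) For every bounded $\psi$, every $p$ and every $\delta>0$, there is a model on a finite design space with $\inf_\xi\mathcal L_\psi(\xi,\kappa)\ge(p+1-\delta)\kappa^2$ for all large $\kappa$.*

For LS, (5) is the uniform design. For a bounded score and $\kappa\to\infty$ it tends to $\xi\propto|\boldsymbol q|$, the design found by Wiens (2000) for weighted LS.

### 2.3. Dependence of the design on the estimate

The designs above depend on $\psi$. In general this cannot be avoided.

**Theorem 3.** *Let $\psi$ be bounded and $\kappa>0$. There is $c>0$ such that, for infinitely many $N$, some two-parameter model on $N$ points has*
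$$\max\{\mathcal L_{\rm LS}(\xi,\kappa),\ \mathcal L_\psi(\xi,\kappa)\}\ge cN^{1/18}\kappa^2\quad\text{for every design }\xi .$$

With its own design, LS has loss $\kappa^2$ in these models, and a Huber-type estimate has loss at most $3\kappa^2$. Any result asserting that one design serves all estimates must therefore use the structure of the model.

## 3. Construction of a common design for polynomial regression

Let $\mu$ be uniform on $[-1,1]$, let $\mathcal V$ be the polynomials of degree less than $p$, and consider the Beta designs
$$\xi_\alpha(x)\propto(1-x^2)^{-\alpha}.$$
The case $\alpha=0$ is the minimax LS design. The case $\alpha=1/2$ is the arcsine design, the limit of the D-optimal designs as the degree increases.

**Theorem 4.** *(i) Let $0<\alpha<1/2$. There is a constant $C$, depending only on $\alpha$ and $K$, such that*
$$\mathcal L_\psi(\xi_\alpha,\kappa)\le C\kappa^2$$
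*for every $p$, every $\kappa$, and all $\psi$ (bounded or not) and $F$ satisfying C1) and C2).*

*(ii) Both endpoints fail. For every bounded $\psi$,*
$$\liminf_{\kappa\to\infty}\ \kappa^{-2}\mathcal L_\psi(\xi_0,\kappa)\ge\pi^{-1}\log(2p+3),$$
*while $\mathcal L_{\rm LS}(\xi_{1/2},\kappa)=\infty$.*

The difficulty in (i) is as follows. The usual choice $g=v$ in (1) controls only $\int v\lambda(v)\xi\,d\mu$, which for a bounded score is essentially an $L_1$ norm. To control $\|v\|^2$ one wants $g\xi\approx v^2/\lambda(v)$, and such a $g$ is not a polynomial. We multiply $v$ by a suitable positive weight, and then restore the degree by adding a multiple of $v'$ and a small remainder. The multiple of $v'$ contributes little to (1), because $\lambda(v)v'$ is an exact derivative.

## 4. Finite samples, outliers and robustness against dependence

We now let $\varepsilon_1,\dots,\varepsilon_n$ have any joint distribution, independent of the design points, and we condition on their values. Let $F_n$ be their empirical distribution function, and let $F$ be a reference distribution as in C1). In addition, $n_0$ of the runs, designated before the points are drawn, may have their responses replaced by arbitrary functions of all the data. Put
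$$d=\sup_y|F_n(y)-F(y)|+n_0/n .$$

**Theorem 5.** *Let $0<\alpha<1/2$ and let the points be drawn from $\xi_\alpha$. There is a constant $C$, depending only on $\alpha$ and $K$, with the following property. Suppose that $0<\eta<1$, $d\le1/C$ and $n\ge Cp^{2-2\alpha}\log(2/\eta)$. Then for each $m\in L_2(\mu)$, with probability at least $1-\eta$,*
$$\|\hat m-m\|^2\le C\Big\{\|\tau\|^2+s^2\Big(\frac{p\log(2/\eta)}{n}+d^2\Big)\Big\} \tag{6}$$
*simultaneously for all bounded $\psi$ satisfying C1) and C2), and all corresponding M-estimates.*

*The same holds when $\chi$ consists of the midpoints of $N\ge Cp^2$ equal subintervals of $[-1,1]$, and each sampled point is rounded to the nearest of these.*

Since (6) holds for all scores at once, the score and its scale may be chosen after seeing the data. No moments of the errors are required.

For i.i.d. errors from $F$, with $n_0=0$, we have $d^2=O_p(1/n)$. Dependence enters only through $d$, and so its cost is not multiplied by $p$. Hu and Wiens (2026, §2.3) note that their treatment of dependence restricts the scores $\psi(\varepsilon_i)$ rather than the errors; the condition here is on the errors themselves. The use of randomization for this purpose follows Wiens and Zhou (1996).

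The order of (6) cannot be improved by any procedure.

**Lemma 1.** *Let the errors be i.i.d. $N(0,\sigma^2)$. For any design, sequential or not, and any estimate in $\mathcal V$, there is a response with $\|\tau\|=\kappa$ for which $\|\hat m-m\|^2\ge\kappa^2+\sigma^2p/(18\pi n)$ with probability at least $1/12$.*

The term in $d^2$ is needed too. Adding $\sigma d$ to every error moves the Normal distribution function by less than $d$, and cannot be distinguished from a shift of the response.

## 5. Examples and discussion

For Huber's score with corner $c$, and with the random error neglected so that $\lambda\propto\psi$, formula (3) can be evaluated explicitly:
$$\frac{a(z)}z\ \propto\ \begin{cases}1,&z\le2c,\\ 2(1-c/z),&2c\le z\le3c,\\ (z+c)^2/(4cz),&z\ge3c.\end{cases}$$
The design of Theorem 1 is then flat where the regressor is small, as for LS, and rises where it is large.

Consider regression through the origin on $[-1,1]$, with $\kappa\to\infty$. The design (5) tends to the density proportional to $|x|$, and its loss is asymptotic to the minimax value $2\kappa^2$. For the uniform design take $r=tx$ on $|x|>x_0>2^{-1/2}$. Equation (1) can be met with bounded values of $r$ elsewhere, and then $\|r\|^2/\operatorname{dist}^2(r,\mathcal V)\to x_0^{-3}$ as $t\to\infty$. So even here the LS design has a limiting loss of at least $2\sqrt2\,\kappa^2$.

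For polynomial regression a natural choice is $\alpha=1/4$, the large-degree limit of the designs $\xi\propto|\boldsymbol q|$ (Wiens 2000). It is implemented by drawing $(x+1)/2$ from the Beta$(3/4,3/4)$ distribution. This requires no knowledge of the degree, the model error or the estimate.

Our results have limitations. The constants in Theorems 4 and 5 are not evaluated, and the proof would give large ones. The exact minimax design is found only for $p=1$. The lower bounds in Theorems 1–4 concern ordinary M-estimates with a fixed scale. We do not know whether Theorem 4(i) extends to polynomials of high degree in several variables.

## Appendix: Proofs

### A.1. Proof of Theorem 1

Fix $z>0$. The inner minimum in (3) is concave in $a$. It vanishes at $a=0$, where its right derivative is $2\lambda(z)>0$. The choice $r=-z$ shows that it is negative for $a>2z^2/\lambda(z)$. Hence $0<a(z)\le2z^2/\lambda(z)$, and by C2) $\xi_*$ is a bounded density.

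The one-sided derivatives in $a$ are the extreme values of $2\lambda(r)$ over the minimizing $r$. At $a(z)$ they bracket zero, so some distribution on at most two minimizers has $E\lambda(r)=0$. Therefore
$$\gamma(z)=\min\{E(r-z)^2:\ E\lambda(r)=0\}, \tag{A.1}$$
and the minimum is attained by a two-point distribution whose support is bounded when $z$ is.

It follows that $0\le\gamma(z)\le z^2$, and that
$$h(z)=z^2-\gamma(z)=\max\{E(2zr-r^2):E\lambda(r)=0\}$$
is convex. For each optimal distribution, $2Er$ is a subgradient of $h$. Taking limits from the left and right gives optimal two-point distributions with $2Er=h'_-(z)$ and $2Er=h'_+(z)$. These may be selected measurably in $z$.

Next, $\gamma(z)/z^2\to1/2$ as $z\to\infty$. For the lower bound take $a=z^2/4$ in (3), and consider $r\ge y$ and $r<y$ separately for a large fixed $y$. For the upper bound use (A.1), with mass just below $1/2$ at $z$ and the rest at a bounded negative value.

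Thus $\Gamma$ is continuous, $\Gamma(t)\le t^2$ and $\Gamma(t)\sim t^2/2$. The minimum $B=B_e$ is therefore attained and positive, and
$$B/\kappa\to\min_u\{u-\sqrt{u^2/2-1}\}=1 .$$

*Lower bound.* By (4), $\Gamma(t)\le\kappa^2+(t-B)^2$ for all $t>0$, with equality at $t_*$. So $2B$ is a subgradient at $t_*$ of the convex function $t^2-\Gamma(t)=\int h(t|e|)\,d\mu$.

At each $x$, mix the two optimal distributions for $z=t_*|e(x)|$ in a suitable fixed proportion, and multiply by the sign of $e(x)$. This gives random variables $r(x)$, each with at most four values, such that
$$E\lambda(r(x))=0,\qquad \int e\,Er\,d\mu=B,\qquad\int E(r-t_*e)^2d\mu=\Gamma(t_*).$$
The last two equations imply $\int Er^2d\mu=B^2+\kappa^2$.

On a non-atomic space, a randomized choice among finitely many functions can be replaced by a non-random choice, without changing finitely many integrals (Dvoretzky et al. 1951). Given $\xi$, we thus obtain a function $r$ satisfying (1), with $\int er\,d\mu=B$ and $\|r\|^2=B^2+\kappa^2$. Since $\|r-Be\|=\kappa$, the lower bound follows.

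*Upper bound.* Let $p=1$, $\tau\perp e$, $\|\tau\|\le\kappa$ and $r_0=Be-\tau$. Then $\|r_0-t_*e\|^2\le\Gamma(t_*)$. By (3),
$$(r_0-t_*e)^2+2a(t_*|e|)\operatorname{sign}(e)\lambda(r_0)\ge\gamma(t_*|e|).$$
Integration gives $\int\lambda(r_0)e\,\xi_*d\mu\ge0$. As $\lambda$ is strictly increasing, the solution $v=\theta e$ of (1) has $\theta\le B$. Replacing $\tau$ by $-\tau$ gives $\theta\ge-B$. ∎

### A.2. Proof of Theorem 2

(i) Put $H=\kappa\sqrt p\,|\boldsymbol q|$, so that $\|H\|=p\kappa$. Suppose that a solution of (1) has $\|v\|>\kappa\sqrt p$. Let
$$v_0=\kappa\sqrt p\,v/\|v\|,\qquad r_0=v_0-\tau,\qquad u=H\lambda(r_0)/\lambda(H),$$
with $u=0$ where $H=0$. Then $|v_0|\le H$, and strict monotonicity of $\lambda$ gives $\int uv_0\,d\mu<0$.

Since $K=1$, $u$ has the sign of $r_0$, and $|u|$ lies between $|r_0|$ and $H$. We claim that $v_0(r_0-u)\le H|\tau|$.

- If $|r_0|\ge H$, then $|r_0-u|\le|r_0|-H\le|\tau|$.
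- If $|r_0|<H$ and $v_0r_0\ge0$, the left side is not positive.
- If $|r_0|<H$ and $v_0r_0<0$, then $|v_0|\le|\tau|$ and $|r_0-u|\le H$.

Integrating the claim gives $\int uv_0\,d\mu\ge\|v_0\|^2-\|H\|\,\|\tau\|\ge0$, a contradiction. Hence $\|v\|^2\le p\kappa^2$.

(ii) Take $p+1$ groups of $M$ points each. Let $\mathcal V$ consist of the functions that are constant on groups and sum to zero. Equation (1) says that the sum of $\xi\lambda(r)$ is the same in all groups.

Given $\xi$, choose a group of least design mass. Let $D$ be this group with its heaviest point removed. Put $r=t>0$ on $D$ and $r=0$ at the removed point. On each other group, (1) can be met by a constant value of $r$ in $[0,\lambda^{-1}(1-1/M)]$. As $t\to\infty$, $r/t-1_D\to0$ uniformly in $\xi$. Finally,
$$\frac{\|1_D\|^2}{\operatorname{dist}^2(1_D,\mathcal V)}=\Big(\frac1M+\frac{M-1}{M(p+1)}\Big)^{-1},$$
which tends to $p+1$ as $M\to\infty$. ∎

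### A.3. Proof of Theorem 3

Let $M$ be a large integer, $\delta=1/M$ and $Q=M^4$. Each point has a label $z\in\{j/M:|j|\le M\}$. Group $A$ has $Q^2$ points with each label, and group $B$ has one. Thus $N=(2M+1)(M^8+1)$. The regressors are
$$(f_1,f_2)=(1,\delta z)\ \text{on }A,\qquad(f_1,f_2)=Q(\delta z,1)\ \text{on }B.$$
Up to a factor between $1/2$ and $1$, $\|h\|^2=\operatorname{av}_Ah^2+Q^{-2}\operatorname{av}_Bh^2$, where av denotes a group average. The regressors are orthogonal, with norms close to one. Below, $c$ and $C$ are absolute constants.

Suppose that $\mathcal L_{\rm LS}(\xi,\kappa)\le T\kappa^2$, where $T=c_0\sqrt M$ and $c_0$ is small. Let $\xi_A,\xi_B$ be the group averages of $\xi$, and let $z_B$ be the $\xi$-weighted mean of $z$ on $B$ (zero if $\xi_B=0$).

By (2), for $g\in\mathcal V$ the norm of $\xi g$ is at most $\sqrt T$ times that of its projection on $\mathcal V$. Take $g=f_1-\delta z_Bf_2$. This lies in $[1/2,3/2]$ on $A$, and equals $Q\delta(z-z_B)$ on $B$. The inner products of $\xi g$ with $f_1$ and $f_2$ are at most $2(\xi_A+\delta^2\xi_B)$ in absolute value. Hence
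$$(\operatorname{av}_A\xi^2)^{1/2}+\delta\operatorname{av}_B\big(\xi|z-z_B|\big)\le C\sqrt T(\xi_A+\delta^2\xi_B). \tag{A.2}$$
The same inequality holds with $A$ and $B$ interchanged.

If $\operatorname{av}\xi^2\le CT(\operatorname{av}\xi)^2$ on a group, then by the Cauchy–Schwarz inequality an interval of labels of length $c/T$ carries at most half of its mass. In that case
$$\operatorname{av}\big(\xi|z-z_0|\big)\ge(c/T)\operatorname{av}\xi\quad\text{for all }z_0. \tag{A.3}$$

Were $\xi_A<\delta^2\xi_B$, the interchanged form of (A.2) would give (A.3) on $B$. Then (A.2) would give $1\le CT^{3/2}\delta$, which is false for large $M$. So $\xi_B\le\xi_A/\delta^2$, and now (A.2) gives (A.3) on $A$. The $\xi$-weighted variance of $z$ on $A$ is therefore at least $c/T^2$.

Put $r=t=Q\kappa/(2\delta)$ on $B$, and $\lambda(r)=c_1+c_2z$ on $A$. Equation (1) becomes
$$\xi_A^{-1}\operatorname{av}_A\big\{\xi\,(c_1+c_2z)(1,z)\big\}=-\frac{\lambda(t)\xi_B}{Q\xi_A}\,(\delta z_B,\ 1/\delta).$$
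The right side has norm at most $2\delta$. The matrix of this system has trace at most $2$ and determinant at least $c/T^2$. So $|c_1|+|c_2|\le CT^2\delta=Cc_0^2$, which is at most $\lambda(\kappa/2)$ if $c_0$ is small enough.

Then $|r|\le\kappa/2$ on $A$, and so $\|r-(t/Q)f_2\|\le\kappa$. But $\|r\|^2\ge M^2\kappa^2/8>T\kappa^2$. As $T$ is of order $N^{1/18}$, the theorem follows. ∎

### A.4. Lemmas for polynomial regression

Put $x=\cos t$, and regard functions of $x$ as even, $2\pi$-periodic functions of $t$. Then $\mathcal V$ consists of the cosine polynomials of degree less than $p$. Integrals are over $[0,\pi]$, and convolutions are over $\mathbb R$. Let
$$b=1-2\alpha\in(0,1),\qquad w=|\sin t|,\qquad w_p=w+1/p,\qquad\|h\|_*^2=\int w^{2b-1}h^2 .$$
Then $\|h\|^2=\frac12\int wh^2$, and the design has density proportional to $w^b$ in $t$. By the Cauchy–Schwarz inequality,
$$\int w^b|h_1h_2|\le\sqrt2\,\|h_1\|_*\|h_2\|. \tag{A.4}$$
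Constants implied by $\lesssim$ and $\asymp$ depend only on $\alpha$ and $K$, unless stated otherwise.

Let $\rho(y)=\int_0^y\lambda$. This function is convex. By C2), $\rho(y)\asymp y\lambda(y)$, and $\lambda(2y)\lesssim\lambda(y)$ for $y>0$.

For $\ell>0$ let $\omega_\ell(y)=\frac52\ell(1+\ell|y|)^{-6}$, a probability density. Call a positive function $h$ *$(\ell,k)$-tempered* if
$$h(t+y)\lesssim(1+\ell|y|)^kh(t)\quad\text{for all }t,y.$$
Such a function has comparable values on intervals of length $\lesssim1/\ell$. If $k\le4$ it satisfies $\omega_\ell*h\lesssim h$. The function $w+1/\ell$ is $(\ell,1)$-tempered.

Fix $v\in\mathcal V$, $v\ne0$, and let $v^*=\omega_p*|v|$. This is a variant of the maximal function of Peetre (1975), and it is $(p,6)$-tempered. Now $v$ is reproduced by convolution with $p\,k_0(p\,\cdot)$, for any Schwartz function $k_0$ whose Fourier transform is one on $[-1,1]$. Hence
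$$|v|+|v'|/p+|v''|/p^2\lesssim v^*. \tag{A.5}$$

**Lemma A.1.** *If $\phi$ is even, $2\pi$-periodic and $(p,2)$-tempered, then*
$$\int w_p^b\phi\,\rho(v^*)\lesssim\int w^b\phi\,\rho(v).$$
*Also $\int w_p(v^*)^2\lesssim\|v\|^2$.*

*Proof.* Denote the first integral by $\mathcal E$. By Jensen's inequality and Fubini's theorem,
$$\mathcal E\le\int\rho(v)\,\omega_p*(w_p^b\phi)\lesssim\int w_p^b\phi\,\rho(v).$$
The last integrand is $\lesssim w_p^b\phi\rho(v^*)$, which has comparable values on intervals of length $1/p$. So the points within $\epsilon/p$ of $0$ or $\pi$ contribute $\lesssim\epsilon\mathcal E$. For a small fixed $\epsilon$ this is absorbed by the left side. Elsewhere $w_p\lesssim w/\epsilon$.

The same argument, with $b$, $\phi$, $\rho(y)$ replaced by $1$, $1$, $y^2$, gives the second claim. ∎

**Lemma A.2.** *Let $L\ge1$ and $\ell=p/L$. There is a trigonometric polynomial $\Phi=\phi+i\tilde\phi=\sum_{0\le j\le\ell}c_je^{ijt}$ with real $c_j$, and a positive function $y(t)$, with the following properties.*

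*(a) With constants independent of $L$, $\phi$ is positive and $(\ell,2)$-tempered, and $|\Phi|+|\Phi'|/\ell\lesssim\phi$.*

*(b) With constants that may depend on $L$,*
$$v^*\lesssim y,\qquad\phi\asymp w_p^{1-b}\,y/\lambda(y),\qquad\|w_p^{1-b}y\|_*\lesssim\|v\| .$$

*Proof.* Let $h_0=w_p^{1-b}v^*$. It has comparable values within $1/p$ of each endpoint, where $w^{2b-1}$ has integral $\asymp p^{-2b}$. Elsewhere $w\asymp w_p$. So by Lemma A.1,
$$\|h_0\|_*^2\lesssim\int w_p(v^*)^2\lesssim\|v\|^2 .$$

Since $|2b-1|<1$, the conjugation operator $h\mapsto\tilde h$ and the Hardy–Littlewood maximal operator are bounded in $\|\cdot\|_*$ (Muckenhoupt 1972; Hunt et al. 1973). Let $A$ bound the norm of the former. Following Rubio de Francia (1984), put
$$h_{j+1}=|\tilde h_j|,\qquad h=\sum_{j\ge0}(2A)^{-j}h_j .$$
Then $h$ is even, $h\ge h_0$, $\|h\|_*\le2\|h_0\|_*$ and $|\tilde h|\le2Ah$.

On the unit disc let $W$ be the Poisson integral of $h+i\tilde h$, and let $S(\zeta)=(1-\zeta^2)^{1-b}$. Both are analytic with real coefficients. Both take values in a fixed sector $|\arg|\le\theta_0<\pi/2$. This sector is closed under sums and reciprocals, and within it the modulus is comparable to the real part.

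Put $\Omega(u)=u/\lambda(u)$. By C1) and C2), the concave, non-decreasing function $\inf_{z>0}\Omega(z)(1+u/z)$ lies between $\Omega(u)/K$ and $2\Omega(u)$. By concavity it equals
$$a_0+a_1u+\int_0^\infty\min(u,z)\,\nu(dz)$$
for some $a_0,a_1\ge0$ and a positive measure $\nu$. Define
$$\Phi_0=a_0S+a_1W+\int_0^\infty\Big(\frac1W+\frac1{zS}\Big)^{-1}\nu(dz).$$
This function is analytic, has real coefficients, and takes values in the sector. Its real part satisfies $\operatorname{Re}\Phi_0\asymp|S|\,\Omega(|W|/|S|)$.

Let $\Phi_1(t)=\Phi_0(e^{-1/\ell+it})$. Its real part is the convolution of a positive periodic measure with the Cauchy density $P_\ell$ of scale $1/\ell$. It is therefore $(\ell,2)$-tempered. Let $k_1$ be an even Schwartz probability density whose Fourier transform is supported in $[-1,1]$, and set $\Phi=\ell k_1(\ell\,\cdot)*\Phi_1$. Then $\phi\asymp\operatorname{Re}\Phi_1$, and (a) follows.

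At $\zeta=e^{-1/\ell+it}$ we have $|W|\asymp P_\ell*h$. With constants depending on $L$, we also have $|S|\asymp w_p^{1-b}$ and $P_\ell*h\ge P_\ell*h_0\gtrsim h_0$. The maximal inequality gives $\|P_\ell*h\|_*\lesssim\|h\|_*$. Thus $y=w_p^{b-1}(P_\ell*h)$ satisfies (b). ∎

**Lemma A.3.** *There are $L\ge1$ and $\delta>0$, depending only on $\alpha$ and $K$, with the following property. With $\phi$ as in Lemma A.2, put $G=\phi v^*$ and $\mathcal E=\int w_p^b\phi\rho(v^*)$. Then some $g\in\mathcal V$ satisfies $|g|+|g'|/p\lesssim G$ and*
$$\int w^bg\,\lambda(v+a)\gtrsim\mathcal E\gtrsim\|v\|^2$$
*for every measurable $a$ with $|a|\le\delta v^*$.*

*Proof.* Until $L$ and $\delta\le1/3$ are fixed, constants are independent of them.

The map $v\mapsto v+iv'/p$ multiplies the $j$th Fourier coefficient by $1-j/p$. Let $\beta$ be a real, smooth, compactly supported function equal to one on $[0,1]$. Let $k$ be the kernel on $\mathbb R$ whose Fourier transform at frequency $j$ is
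$$\Big(1-\frac jp\Big)\beta\Big(\frac{p-j}\ell\Big)=\frac1L\cdot\frac{p-j}\ell\,\beta\Big(\frac{p-j}\ell\Big).$$
Then $|k|+|k'|/p\lesssim\omega_\ell/L$.

The frequencies of $v+iv'/p-k*v$ lie in $(-p,p-\ell)$, and its coefficients are real. Hence
$$g=\operatorname{Re}\big\{\Phi\,(v+iv'/p-k*v)\big\}=\phi v-\tilde\phi v'/p-\operatorname{Re}\{\Phi\,(k*v)\}$$
belongs to $\mathcal V$. We write $u=\lambda(v+a)$ and estimate $\int w^bgu$ in four steps.

*Step 1: the term $\phi v$.* If $|v|\ge2\delta v^*$, then $uv\ge|v|\lambda(|v|/2)\gtrsim\rho(v)$. Otherwise both $|uv|$ and $\rho(v)$ are $\lesssim\delta\rho(v^*)$. By Lemma A.1,
$$\int w^b\phi vu\ge(c-C\delta)\mathcal E .$$

*Step 2: the term $\tilde\phi v'/p$, with $u$ replaced by $\lambda(v)$.* We have $|\tilde\phi|\lesssim\ell w\phi$. This is immediate where $\ell w\ge1$. Elsewhere it follows from Lemma A.2(a), since $\tilde\phi$ vanishes at $0$ and $\pi$. Thus $|(w^b\tilde\phi)'|\lesssim\ell w^b\phi$. Since $\lambda(v)v'$ is the derivative of $\rho(v)$, integration by parts gives
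$$\Big|\int w^b\tilde\phi\,\lambda(v)\frac{v'}p\Big|=\frac1p\Big|\int(w^b\tilde\phi)'\rho(v)\Big|\lesssim\frac{\mathcal E}L .$$

*Step 3: the error of that replacement.* Divide $[0,\pi]$ into $p$ equal intervals. On one of them, $I$, put $M=\max_Iv^*$ and
$$D(z)=\lambda(z+\delta M)-\lambda(z-\delta M),\qquad D_1(z)=\rho(z+\delta M)-\rho(z-\delta M).$$
Then $|u-\lambda(v)|\le D(v)$, $D_1'=D$ and $|D_1(v)|\lesssim\delta\rho(M)$. By (A.5),
$$\int_ID(v)(v')^2=\big[D_1(v)v'\big]_{\partial I}-\int_ID_1(v)v''\lesssim\delta pM\rho(M).$$
Also $\int_ID(v)\lesssim\lambda(M)/p$. The Cauchy–Schwarz inequality gives
$$\int_ID(v)\frac{|v'|}p\lesssim\sqrt\delta\,\rho(M)\,|I|.$$
The functions $w_p$, $\phi$ and $v^*$ each have comparable values on $I$. Summing over the intervals,
$$\int w^b|\tilde\phi|\,|u-\lambda(v)|\frac{|v'|}p\lesssim\sqrt\delta\,\mathcal E .$$

*Step 4: the remainder.* For $z_1,z_2\ge0$ we have $\lambda(z_1)z_2\lesssim\rho(z_1)+\rho(z_2)$. With Jensen's inequality this gives
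$$|u\,\Phi\,(k*v)|\lesssim L^{-1}\phi\,\{\rho(v^*)+\omega_\ell*\rho(v)\}.$$
Moreover $\omega_\ell*(w^b\phi)\lesssim(w+1/\ell)^b\phi\le L^bw_p^b\phi$. By Fubini's theorem, this term contributes $\lesssim L^{b-1}\mathcal E$.

Altogether,
$$\int w^bgu\ge\big(c-C\sqrt\delta-CL^{b-1}\big)\mathcal E .$$
Since $b<1$, we can fix $\delta$ and $L$ so that the right side is at least $c\mathcal E/2$.

With $L$ fixed we have $\omega_\ell\lesssim\omega_p$, so the bounds on $g$ and $g'$ follow from (A.5) and Lemma A.2(a). Finally, Lemma A.2(b) and C2) give $\phi\gtrsim w_p^{1-b}v^*/\lambda(v^*)$. Hence $\mathcal E\gtrsim\int w_p(v^*)^2\gtrsim\|v\|^2$. ∎

### A.5. Proof of Theorem 4

(i) Let $v\neq0$, take $g$ from Lemma A.3, and let $|a|\le\delta v^*/2$. Put $\mathcal B=\{|\tau|>\delta v^*/2\}$. On $\mathcal B$ we have $v^*\lesssim\min(y,|\tau|)$, and so
$$G\lambda(|\tau|)\lesssim w_p^{1-b}v^*y\,\frac{\lambda(|\tau|)}{\lambda(y)}\lesssim w_p^{1-b}v^*\max(y,|\tau|)\lesssim w_p^{1-b}y\,|\tau| .$$
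By (A.4) and Lemma A.2(b),
$$\int_{\mathcal B}w^bG\lambda(|\tau|)\lesssim\|v\|\,\|\tau\|. \tag{A.6}$$

Apply Lemma A.3 to the perturbation that equals $a-\tau$ off $\mathcal B$ and zero on $\mathcal B$. On $\mathcal B$, both $|\lambda(v)|$ and $|\lambda(v+a-\tau)|$ are $\lesssim\lambda(|\tau|)$. Hence
$$\int w^bg\,\lambda(v+a-\tau)\ge c\,\mathcal E-C\|v\|\,\|\tau\|. \tag{A.7}$$
If $v-\tau$ solves (1), the left side vanishes for $a=0$. Since $\mathcal E\gtrsim\|v\|^2$, we obtain $\|v\|\lesssim\|\tau\|$.

(ii) Let $U_p$ be the Chebyshev polynomial of the second kind, of degree $p$. By the Korkin–Zolotarev theorem, its unique best $L_1(\mu)$ approximation from $\mathcal V$ is zero (DeVore and Lorentz 1993, Chapter 3).

Take the response $m=tU_p$ and the uniform design. The limiting fit minimizes $\int\rho(g-tU_p)\,d\mu$ over $g\in\mathcal V$. For a bounded score, $\rho(z)/|z|\to1$ as $|z|\to\infty$. So the fit is $o(t)$ as $t\to\infty$, and
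$$\liminf_{\kappa\to\infty}\kappa^{-2}\mathcal L_\psi(\xi_0,\kappa)\ge\|U_p\|^2/\operatorname{dist}^2(U_p,\mathcal V).$$

The identity $\sin^2((p+1)\theta)/\sin\theta=\sum_{j=0}^p\sin((2j+1)\theta)$ gives
$$\|U_p\|^2=\sum_{j=0}^p\frac1{2j+1}\ge\frac12\log(2p+3).$$
Comparing the leading coefficient of $U_p$ with that of the Legendre polynomial, and using Wallis' product,
$$\operatorname{dist}^2(U_p,\mathcal V)=\frac{16^p}{(2p+1)\binom{2p}p^2}\le\frac\pi2 .$$
This proves the first claim. The second follows from (2), since $\xi_{1/2}\notin L_2(\mu)$. ∎

### A.6. Proof of Theorem 5

As in Kane et al. (2017), we work with cells of equal length in $t$. Divide $[0,\pi]$ into $J=\lceil p/\delta_1\rceil$ equal intervals $I_j$, where $\delta_1$ is a small constant. Their design masses satisfy
$$\pi_j\gtrsim\min(j,J+1-j)^b/J^{1+b}.$$

Let $Z_i=Y_i-m_0(x_i)$, and let $\mathbb P_n$ be the empirical measure of the pairs $(t_i,Z_i)$. Let $\mathbb P$ be the law of $(t,\tau(t)+\varepsilon)$, where $t$ follows the design and $\varepsilon\sim F$ is independent of it. Define
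$$\Delta_j=\pi_j^{-1}\sup\big|(\mathbb P_n-\mathbb P)(I\times I')\big|,$$
the supremum being over intervals $I\subset I_j$ and $I'\subset\mathbb R$. These quantities do not involve $\psi$.

*Step 1: bounds on the $\Delta_j$.* First let $n_0=0$. Given the errors, the pairs are independent. Also $\Delta_j\le D_j+2d$, where $D_j$ is defined like $\Delta_j$ but with $E\mathbb P_n$ in place of $\mathbb P$.

Let $n_j$ be the number of points in $I_j$. Rectangles form a Vapnik–Chervonenkis class. So, given the sample, the supremum $T_j$ of the corresponding absolute Rademacher sums has mean at most $C\sqrt{n_j}$ (van der Vaart and Wellner 1996, §§2.2, 2.3 and 2.6). We use in turn symmetrization, the bounded differences inequality and the binomial distribution of $n_j$. For $0\le\theta\le1$ these give
$$Ee^{\theta n\pi_jD_j}\le Ee^{2\theta T_j}\le C\,Ee^{C\theta^2n_j}\le Ce^{C'\theta^2n\pi_j}.$$
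Hence
$$P(D_j>z)\le Ce^{-cn\pi_jz^2},\qquad0\le z\le1. \tag{A.8}$$

If $n_0>0$, the replacements increase $n\pi_j\Delta_j$ by at most a Binomial$(n_0,\pi_j)$ count. By Bernstein's inequality we again have $\Delta_j\le D_j+2d$, for a variable $D_j$ satisfying (A.8).

Fix a small $z_0>0$. Since $1+b=2-2\alpha$, the condition on $n$, with $C$ large, gives
$$P\big(\max_jD_j>z_0\big)\le C\sum_{j\ge1}\exp\big(-cz_0^2nj^b/J^{1+b}\big)\le\eta/2 .$$
By (A.8), the variables $n\pi_j\min(D_j,1)^2$ have a uniformly bounded exponential moment. By convexity, so has their average. Thus, with probability at least $1-\eta$,
$$\max_j\Delta_j\le z_0+2d,\qquad\sum_j\pi_j\Delta_j^2\lesssim\frac{p\log(2/\eta)}n+d^2. \tag{A.9}$$
The rest of the argument is deterministic.

*Step 2: the estimating equation.* Let $v=\hat m-m_0\neq0$, and take $g$ from Lemma A.3. There are numbers $u_i$, between the one-sided limits of $\psi$ at $v(t_i)-Z_i$, with $\sum_iu_ig(t_i)=0$.

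If $\delta_1$ is small, (A.5) provides constants $v_j^\pm$ such that $v_j^-<v<v_j^+$ and $v_j^+-v_j^-\le\delta v^*/2$ on $I_j$. With $g^\pm$ the positive and negative parts of $g$, monotonicity gives
$$0\ge\sum_j\mathbb P_n\Big[1_{I_j}\big\{g^+\psi(v_j^--Z)-g^-\psi(v_j^+-Z)\big\}\Big].$$
With $\mathbb P$ in place of $\mathbb P_n$, the right side is a constant multiple of $\int w^bg\,\lambda(v+a-\tau)$, for some $a$ with $|a|\le\delta v^*/2$. So (A.7) applies to it.

On $I_j$, the functions $g^\pm$ have supremum and total variation $\lesssim\min_{I_j}G$. They are therefore signed mixtures of indicators of intervals, with total weight of that order. The monotone function $\psi$ is such a mixture with total weight at most $3$. Hence replacing $\mathbb P_n$ by $\mathbb P$ causes an error $\lesssim\int w^bG\Delta$, where $\Delta=\Delta_j$ on $I_j$.

By C2), $y/\lambda(y)\le2K(s+y)$, and so $G\lesssim w_p^{1-b}(s+y)v^*$. For the part involving $s$ we use the Cauchy–Schwarz inequality, the bound $w^bw_p^{2-2b}\lesssim w_p$, and Lemma A.1. For the part involving $y$ we use (A.4) and Lemmas A.1 and A.2(b). The result is
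$$\int w^bG\Delta\lesssim s\|v\|\Big(\sum_j\pi_j\Delta_j^2\Big)^{1/2}+\|v\|^2\max_j\Delta_j .$$
Combining this with (A.7),
$$\|v\|^2\lesssim\|v\|\,\|\tau\|+s\|v\|\Big(\sum_j\pi_j\Delta_j^2\Big)^{1/2}+\|v\|^2\max_j\Delta_j .$$
For small $z_0$ and $d$, the last term is absorbed by the left side. Now (A.9) yields (6).

*Step 3: finite design spaces.* Let $\bar t$ be the angle of the rounded point. It is a monotone function of $t$, and $|\bar t-t|\lesssim N^{-1/2}$. So $|\bar t-t|\le\delta_1/p$ when $N\ge Cp^2$. Extend $\tau$ to a step function, which has the same norm. Its orthogonality to $\mathcal V$ was not used above.

Steps 1 and 2 now apply with $v(\bar t)$ and $g(\bar t)$ in the estimating equation, the constants $v_j^\pm$ being chosen to bound $v(\bar t)$ as well as $v(t)$. We have $|g(\bar t)-g(t)|\lesssim\delta_1G$. By (A.6), the left side of (A.7) therefore changes by $\lesssim\delta_1(\mathcal E+\|v\|\,\|\tau\|)$, so (A.7) persists when $\delta_1$ is small. Finally, the norm of $v$ on the grid is $\lesssim\|v^*\|\lesssim\|v\|$. ∎

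### A.7. Proof of Lemma 1

Fix any $\tau\perp\mathcal V$ of norm $\kappa$. Write $m_0=\boldsymbol f^{T}\boldsymbol\theta$, where $f_j=\cos jt$ for $0\le j<p$. The matrix $\boldsymbol A=\int\boldsymbol f\boldsymbol f^{T}d\mu$ has diagonal entries at least $1/3$ and eigenvalues at most $\pi/2$. Hence $(\operatorname{tr}\boldsymbol A^{1/2})^2\ge2p^2/(9\pi)$.

Give $\boldsymbol\theta$ the prior $N(\boldsymbol 0,\sigma^2\boldsymbol I/n)$. Under any sequential design the posterior is Normal, with covariance
$$\boldsymbol\Sigma=\sigma^2\Big\{n\boldsymbol I+\sum_i\boldsymbol f(x_i)\boldsymbol f^{T}(x_i)\Big\}^{-1}.$$
Since $\operatorname{tr}\boldsymbol\Sigma^{-1}\le2np/\sigma^2$, the Cauchy–Schwarz inequality gives
$$\operatorname{tr}\boldsymbol A\boldsymbol\Sigma\ge\frac{(\operatorname{tr}\boldsymbol A^{1/2})^2}{\operatorname{tr}\boldsymbol\Sigma^{-1}}\ge\frac{\sigma^2p}{9\pi n}.$$

By Anderson's inequality, the posterior distribution of $\|\hat m-m_0\|^2$ is stochastically smallest when $\hat m$ is the posterior mean. It is then that of a non-negative Gaussian quadratic form with mean $\operatorname{tr}\boldsymbol A\boldsymbol\Sigma$. Its second moment is at most three times its squared mean. By the Paley–Zygmund inequality it exceeds half of its mean with probability at least $1/12$. Averaging over the prior completes the proof. ∎

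## References

Azriel, D. (2023). Optimal minimax random designs for weighted least squares estimators. *Biometrika* 110. arXiv:2112.14178.

Box, G. E. P. and Draper, N. R. (1959). A basis for the selection of a response surface design. *J. Amer. Statist. Assoc.* 54, 622–654.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Relations among certain ranges of vector measures. *Pacific J. Math.* 1, 59–74.

Hu, R. and Wiens, D. P. (2026). Minimax robust designs for M-estimated models. arXiv:2604.21998.

Huang, Y., Pan, Y., Mitzenmacher, M., Tambe, M. and Chen, Y. (2026). Tight efficiency guarantees for strategyproof linear regression. arXiv:2609.33976.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.

Huber, P. J. (1975). Robustness and designs. In *A Survey of Statistical Design and Linear Models* (J. N. Srivastava, ed.). North-Holland.

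Hunt, R., Muckenhoupt, B. and Wheeden, R. (1973). Weighted norm inequalities for the conjugate function and Hilbert transform. *Trans. Amer. Math. Soc.* 176, 227–251.

Kane, D., Karmalkar, S. and Price, E. (2017). Robust polynomial regression up to the information theoretic limit. arXiv:1708.03257.

Kong, L. and Wiens, D. P. (2015). Model-robust designs for quantile regression. *J. Amer. Statist. Assoc.* 110, 233–245.

Meyer, R. A., Musco, C., Musco, C., Woodruff, D. P. and Zhou, S. (2023). Near-linear sample complexity for $L_p$ polynomial regression. *Proc. SODA*. arXiv:2211.06790.

Muckenhoupt, B. (1969). Mean convergence of Jacobi series. *Proc. Amer. Math. Soc.* 23, 306–310.

Muckenhoupt, B. (1972). Weighted norm inequalities for the Hardy maximal function. *Trans. Amer. Math. Soc.* 165, 207–226.

Nakatsukasa, Y. and Townsend, A. (2021). Error localization of best $L_1$ polynomial approximants. *SIAM J. Numer. Anal.* 59. arXiv:1902.02664.

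Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. *Ann. Statist.* 20, 1514–1533.

Peetre, J. (1975). On spaces of Triebel–Lizorkin type. *Ark. Mat.* 13, 123–130.

Rubio de Francia, J. L. (1984). Factorization theory and $A_p$ weights. *Amer. J. Math.* 106, 533–547.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Waite, T. W. and Woods, D. C. (2022). Minimax efficient random experimental design strategies with application to model-robust design for prediction. *J. Amer. Statist. Assoc.* 117, 1452–1465.

Wiens, D. P. (1992). Minimax designs for approximately linear regression. *J. Statist. Plann. Inference* 31, 353–371.

Wiens, D. P. (1994). Robust designs for approximately linear regression: M-estimated parameters. *J. Statist. Plann. Inference* 40, 135–160.

Wiens, D. P. (2000). Robust weights and designs for biased regression models: least squares and generalized M-estimation. *J. Statist. Plann. Inference* 83, 395–412.

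Wiens, D. P. and Zhou, J. (1996). Minimax regression designs for approximately linear models with autocorrelated errors. *J. Statist. Plann. Inference* 55, 95–106.
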